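# A QUARTER-CIRCLE PROOF OF THE COMMON-OT MIDPOINT FIELD LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a short circle arc, one coupling is optimal for both squared chord length and squared arc length, and the two resulting midpoint velocity fields differ by an explicit amount. We give a short, self-contained proof of this law. Once the arc is placed in the first quadrant, the angle and both Cartesian coordinates are nonnegative and monotone along it. Both optimality claims then follow by integrating $\Pr(A\cap B)\le\min\{\Pr(A),\Pr(B)\}$. No cost is differentiated, and no optimal transport theorem is invoked. The spherical-band law follows, and the same placement shortens the proof of the projected-path action formula. A two-line example shows that the quarter circle is the exact limit.

## 1 INTRODUCTION

Flow matching on a curved support can join paired endpoints by chords or by geodesics. Anonymous (2027) shows that the two choices give different velocity fields even when ambient and intrinsic optimal transport (OT) select the same pairs. The main result there is the common-OT midpoint field law for circle arcs (Theorem 1), which is then extended to spherical bands and to kinetic action.

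The only global claim in that law is optimality among all couplings. The original proof checks the mixed derivative of each cost and deduces an exchange inequality for two pairs. It then cites one-dimensional rearrangement theory to pass from two pairs to arbitrary couplings.

**What replaces the rearrangement theorem?** We read the length restriction $\pi/2$ as saying that the arc fits in a quadrant. There the functions $\theta$, $\cos\theta$ and $\sin\theta$ are nonnegative and monotone. Each cost couples the endpoint angles $\alpha,\beta$ only through products $f(\alpha)f(\beta)$ with $f$ one of these three functions. The increasing coupling maximizes the mean of each product, because the level sets of its two factors are nested.

**What else does the quadrant give?** As the source angle grows, one coordinate of a chord point rises and the other falls. Its direction therefore determines the pair at every interior time. This removes the partial-derivative calculation from the proof of the action formula.

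## 2 RELATED WORK

**Monotone couplings.** The usual exchange proof of one-dimensional optimality obtains a minimizer by compactness, shows by moving mass that its support is monotone, and identifies the monotone plan (see Villani, 2009, for the general tools). Delon et al. (2010) develop an exchange argument for the circle. Other routes use dual potentials (Rüschendorf, 1996) or compare joint distribution functions for general supermodular integrands (Cambanis et al., 1976; Tchen, 1980). The last route is closest to ours. We need only its simplest case, the product inequality of Hardy et al. (1952, Chapter X) and Hoeffding (1940). We reproduce the classical level-set proof of that inequality in full.

**Coordinatewise optimality.** For laws with a common copula, monotone matching in each coordinate is optimal for squared Euclidean cost (Puccetti & Scarsini, 2010, Lemma 4.4; Alfonsi & Jourdain, 2013, Proposition 1.1). Our ambient step is an instance of this principle. Our contribution is the observation that a quadrant makes it apply to the arc, so that one product inequality settles both costs.

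**Identification of pairs.** Cai et al. (2026, Theorem 4.2) use cyclical monotonicity to show that position determines velocity along intrinsic optimal interpolations on complete manifolds. For the midpoint of an arc, the monotonicity observation of Anonymous (2027) suffices. We keep that observation, that paper's sine estimate, and its reduction from bands to arcs, and prove each below.

## 3 COUPLINGS, PATHS, AND FIELDS

Let $\mathcal M=\mathbb S^m(r)$, with geodesic distance $d_{\mathcal M}$, nearest-point projection $\Pi(x)=rx/\|x\|$, and tangent projectors $P_p$. For endpoints $(x_0,x_1)$ with joint law $\zeta$, set

$$\Delta=x_1-x_0,\qquad c_t=x_0+t\Delta,\qquad p_t=\Pi(c_t),\qquad p=p_{1/2}.$$

Let $\gamma_t$ be the shortest geodesic from $x_0$ to $x_1$, traversed at constant speed on $[0,1]$.

**Conditional fields.** The ambient field, the intrinsic field, and their midpoint gap are

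$$u(t,x)=\mathbb E[\Delta\mid c_t=x],\qquad w(t,x)=\mathbb E[\dot\gamma_t\mid\gamma_t=x],$$

$$B_{1/2}=\|P_pu(1/2,c_{1/2})-w(1/2,p)\|_{L^2(\zeta)}.$$

**Increasing transport.** For laws $\nu_0,\nu_1$ on an interval, an increasing transport is a nondecreasing map $T$ with $T_\#\nu_0=\nu_1$. For absolutely continuous laws it is the quantile map $F_1^{-1}\circ F_0$. Absolute continuity has no other role, so our statements assume only that $T$ is given.

## 4 EXACT LAWS FROM A QUADRANT

### 4.1 ONE INEQUALITY FOR BOTH COSTS

**Theorem 1 (Common-OT midpoint field law).** *Consider two laws on $\mathbb S^1(r)$ whose angles lie in one interval of length at most $\pi/2$. Let $\alpha$ be the source angle, $T$ the increasing transport, and $\zeta$ the induced coupling. Set $\delta=T(\alpha)-\alpha$ and $d=r|\delta|$. Then $\zeta$ minimizes both $\mathbb E\|x_1-x_0\|^2$ and $\mathbb E\,d_{\mathcal M}(x_0,x_1)^2$ over all couplings. Moreover, $p=\gamma_{1/2}$, this point determines its endpoint pair, and*

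$$B_{1/2}=r\left(\mathbb E\big[(\delta-2\sin(\delta/2))^2\big]\right)^{1/2}.\tag{1}$$

*Whenever $|\delta|\le\varepsilon\le\pi/2$,*

$$\left(1-\frac{\varepsilon^2}{80}\right)\frac{\sqrt{\mathbb E d^6}}{24r^2}\le B_{1/2}\le\frac{\sqrt{\mathbb E d^6}}{24r^2}.\tag{2}$$

This contains Theorem 1 of Anonymous (2027), which assumes absolute continuity and length strictly below $\pi/2$. Nested level sets give optimality, and writing the endpoints as $pe^{\mp i\delta/2}$ gives both velocities. The complete proof is Appendix A.1.

**Theorem 2 (Spherical bands).** *Let $m\ge2$ and $X(a,\omega)=r(\sin a\,\omega,\cos a)$ for $\omega\in\mathbb S^{m-1}$. Let $\nu_0,\nu_1$ be laws on an interval $I\subset(0,\pi)$ of length at most $\pi/2$, with increasing transport $T$. For any law $\lambda$ on $\mathbb S^{m-1}$, set $\mu_i=X_\#(\nu_i\otimes\lambda)$. Then $X(a,\omega)\mapsto X(T(a),\omega)$ transports $\mu_0$ to $\mu_1$ optimally for both squared costs. The other conclusions of Theorem 1 hold with $\delta=T(a)-a$.*

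Both costs decrease as the inner product of the endpoints grows. For fixed polar angles, that product is largest on a common meridian. Appendix A.2 gives the reduction.

### 4.2 THE ACTION OF THE PROJECTED PATH

Write $b_t(x)=\mathbb E[\dot p_t\mid p_t=x]$ and $\mathcal A_{\rm proj}=\int_0^1\mathbb E\|b_t(p_t)\|^2dt$. Let $W_{2,\mathcal M}^2$ be the optimal intrinsic squared cost.

**Corollary 3 (Projected-path action).** *In the setting of either theorem, $p_t$ determines the endpoint pair for each $0<t<1$, and $b_t(p_t)=D\Pi(c_t)u(t,c_t)$. Furthermore,*

$$\mathcal A_{\rm proj}-W_{2,\mathcal M}^2=r^2\,\mathbb E\big[1-\cos\delta+\delta\tan(\delta/2)-\delta^2\big]=\frac{16}{5}B_{1/2}^2+O(r^2\mathbb E\delta^8).\tag{3}$$

*The implied constant is absolute, and the excess vanishes only if $\delta=0$ almost surely.*

Appendix A.3 reads identification off the two Cartesian coordinates. Using the projected angle as the integration variable then reduces the action to an integral of $\cos^2$.

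## 5 IMPLICATIONS AND SCOPE

The simplification of Theorem 1 lies in its optimality step. One integrated probability inequality replaces the mixed derivatives, the exchange inequality, and the cited rearrangement theory. The remaining steps were already elementary.

Working in a quadrant loses no generality, since shared optimality can fail on every longer arc (Appendix A.4). We do not revisit the torus, local-curvature, calibration, or selection results of Anonymous (2027).

## A PROOFS

### A.1 CIRCLE ARCS

Identify the plane with $\mathbb C$ and rotate so that all angles lie in $[0,\pi/2]$. Put $\beta=T(\alpha)$, so that $x_0=re^{i\alpha}$ and $x_1=re^{i\beta}$.

**Optimality.** Let $(\alpha',\beta')$ be any pair with the same marginals as $(\alpha,\beta)$, and let $f\ge0$ be monotone on $[0,\pi/2]$. The functions $f$ and $f\circ T$ are monotone in the same direction. Hence, for all $s,t$, one of the events $\{f(\alpha)>s\}$ and $\{f(\beta)>t\}$ contains the other, and

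$$\begin{aligned}\Pr\big(f(\alpha')>s,\ f(\beta')>t\big)&\le\min\big\{\Pr(f(\alpha)>s),\ \Pr(f(\beta)>t)\big\}\\&=\Pr\big(f(\alpha)>s,\ f(\beta)>t\big).\end{aligned}\tag{4}$$

Integrating over $s,t>0$ gives $\mathbb E[f(\alpha')f(\beta')]\le\mathbb E[f(\alpha)f(\beta)]$. Apply this with $f(\theta)=\cos\theta$, $\sin\theta$ and $\theta$ to the three products in

$$\|x_1-x_0\|^2=2r^2(1-\cos\alpha\cos\beta-\sin\alpha\sin\beta),\qquad d_{\mathcal M}(x_0,x_1)^2=r^2(\alpha^2+\beta^2-2\alpha\beta).$$

The marginals fix $\mathbb E[\alpha^2+\beta^2]$, so $\zeta$ minimizes both expected costs.

**Midpoint fields.** Put $\eta=(\alpha+\beta)/2$ and $q=re^{i\eta}$. Then $\gamma_t=qe^{i(t-1/2)\delta}$, with endpoints $qe^{\mp i\delta/2}$, so

$$c_{1/2}=\cos(\delta/2)\,q,\qquad \Delta=2\sin(\delta/2)\,iq,\qquad \dot\gamma_{1/2}=\delta\,iq.\tag{5}$$

Since $\cos(\delta/2)>0$, we have $p=q=\gamma_{1/2}$.

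The map $\alpha\mapsto\eta$ is strictly increasing, so it has a monotone, hence measurable, inverse on its range. Both $c_{1/2}$ and $p$ have argument $\eta$, and therefore each determines the pair. It follows that $u(1/2,c_{1/2})=\Delta$ and $w(1/2,p)=\dot\gamma_{1/2}$ almost surely. The vector $iq$ is tangent at $p$ and has length $r$, so Eq. (5) gives Eq. (1).

**Bounds.** For $y\ge0$ we have $y-y^3/6\le\sin y\le y-y^3/6+y^5/120$. Taking $y=|\delta|/2\le\varepsilon/2$ gives

$$0\le\left(1-\frac{\varepsilon^2}{80}\right)\frac{|\delta|^3}{24}\le|\delta-2\sin(\delta/2)|\le\frac{|\delta|^3}{24}.$$

Multiply by $r$, use $r|\delta|^3=d^3/r^2$, and take $L^2$ norms. This gives Eq. (2) and proves Theorem 1. ∎

### A.2 SPHERICAL BANDS

For $a,b\in I$ we have $\sin a\sin b>0$, so

$$\langle X(a,\omega),X(b,\omega')\rangle=r^2\big(\cos a\cos b+\sin a\sin b\,\langle\omega,\omega'\rangle\big)\le r^2\cos(b-a),$$

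with equality when $\omega=\omega'$. Both squared distances are decreasing functions of this inner product. Each is thus at least the corresponding circle cost of the angles $(a,b)$.

Under any coupling of $\mu_0$ and $\mu_1$, these angles have laws $\nu_0$ and $\nu_1$. By Theorem 1, the expected cost is at least the expected circle cost of $(a,T(a))$. The stated map attains this value, and it sends $\mu_0$ to $\mu_1$ by their product form. It is therefore optimal for both costs.

Each coupled pair lies on the great circle in the plane spanned by $(\omega,0)$ and $(0,1)$, where Eq. (5) applies with $q=X(\eta,\omega)$ and $\eta=(a+T(a))/2$. Since $0<\eta<\pi$, the point $q$ determines $\omega$ and $\eta$, and hence $a$. The midpoint and bound calculations of Appendix A.1 now apply unchanged, proving Theorem 2. ∎

### A.3 ALL-TIME IDENTIFICATION AND ACTION

Return to the quadrant and fix $0<t<1$. The point

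$$c_t=r\big((1-t)e^{i\alpha}+te^{iT(\alpha)}\big)$$

is nonzero and has nonnegative coordinates. Its real part strictly decreases with $\alpha$, and its imaginary part strictly increases. Its argument is therefore strictly increasing in $\alpha$, so $p_t$ determines the pair measurably. On a band, $p_t$ determines $\omega$, and the same reasoning applies in the meridian plane after a fixed shift of the polar angle. Consequently $u(t,c_t)=\Delta$ and $b_t(p_t)=\dot p_t=D\Pi(c_t)\Delta$.

Put $h=\delta/2$. By Eq. (5), $c_t=q\{\cos h+i(2t-1)\sin h\}$. Thus $p_t=qe^{i\psi_t}$, where $\psi_t$ runs from $-h$ to $h$ and

$$\tan\psi_t=(2t-1)\tan h,\qquad \dot\psi_t=2\tan h\,\cos^2\psi_t.$$

Changing variables gives

$$\frac1{r^2}\int_0^1\|\dot p_t\|^2dt=\int_0^1\dot\psi_t^2\,dt=2\tan h\int_{-h}^{h}\cos^2\psi\,d\psi=\delta\tan(\delta/2)+1-\cos\delta.$$

Optimality gives $W_{2,\mathcal M}^2=r^2\mathbb E\delta^2$, and the first equality in Eq. (3) follows. The excess for one pair equals $r^2\int_0^1(\dot\psi_t-\delta)^2dt$. It is positive when $\delta\ne0$, because $\dot\psi_t$ is then nonconstant.

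Finally, Taylor expansion gives, uniformly for $|\delta|\le\pi/2$,

$$1-\cos\delta+\delta\tan(\delta/2)-\delta^2=\frac{\delta^6}{180}+O(\delta^8),\qquad(\delta-2\sin(\delta/2))^2=\frac{\delta^6}{576}+O(\delta^8).$$

Since $576/180=16/5$, Eq. (1) yields the second equality in Eq. (3), proving Corollary 3. ∎

### A.4 SHARPNESS OF THE QUARTER CIRCLE

Choose $s>\pi/2$ and $\kappa>0$ with $s+2\kappa<\pi$. Let $\alpha$ be uniform on $[-\kappa,\kappa]$, and let the target angle be uniform on $[s-\kappa,s+\kappa]$. Their common interval has length $s+2\kappa$, which can be arbitrarily close to $\pi/2$.

Every coupling has mean angular displacement $s$, so the translation $\alpha\mapsto s+\alpha$ is the unique minimizer of the intrinsic cost $r^2\mathbb E\delta^2$. The reflection $\alpha\mapsto s-\alpha$ has the same marginals. Because $\cos s<0$,

$$\mathbb E\cos(s-2\alpha)=\frac{\sin2\kappa}{2\kappa}\cos s>\cos s.$$

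The reflection thus has strictly smaller ambient cost than the translation, and no coupling is optimal for both costs. ∎
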